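# On the identification of regular languages by gradient descent for Simple Recurrent Networks with stochastically rounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite precision, gradient descent stalls near saturated Simple Recurrent Networks (SRNs), because small updates are rounded away. This leaves open which languages it can learn. We answer the question when the weights are rounded stochastically. We consider online backpropagation with clipped gradients, small non-summable learning rates and a loss whose slope vanishes beyond a margin. Hidden activations are kept away from 0 and 1, and certain gradient products must not underflow.

For every nontrivial language, every initialization and every distribution of examples with full support, we prove a dichotomy. If some network of the given size and format recognizes the language with that margin, training almost surely stops at such a network, which is correct on words of all lengths. Otherwise, training almost surely never stops. In particular, every nontrivial language with a deterministic automaton of $n$ states is identified with $n|\Sigma|$ neurons and five weight values.

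When gradients are computed exactly and the data contain words together with their one-letter extensions, the convergence bound is independent of the length of the words. On long parity words, the same algorithm without rounding, run with small square-summable steps from a contractive start, needs exponentially many steps in the length to reduce the hinge loss. Our bound is exponential in a polynomial of the network size. For small learning rates, an exponential dependence on the number of states is unavoidable.

## 1 Introduction

What recurrent networks can express in finite precision is well understood. An SRN (Elman, 1990) whose state is stored on finitely many bits is a finite automaton. Conversely, every Deterministic Finite Automaton (DFA) can be written into the weights of a recurrent network (Minsky, 1967; Omlin & Giles, 1996; Carrasco et al., 2000).

Much less is known about what these networks can learn. Bengio et al. (1994) observed that storing information robustly makes gradients vanish. Mitarchuk et al. (2024) showed that this is fatal in finite precision: around a saturated SRN, the updates of the nonzero encoder weights are rounded away. They call this a *stationary gradient*, and their algorithm DFA2SRN turns any DFA into a network that suffers from it. Their motivating question is which functions are learnable in a finite precision configuration. Their theorem concerns regions of the parameter space, so it does not decide whether any given language is learnable.

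We show that this question has a complete answer for *stochastic rounding*, a standard rounding mode in low-precision training (Höhfeld & Fahlman, 1992; Gupta et al., 2015). The updates that deterministic rounding discards are then enough to learn everything the network can express. Our criterion of success is identification in the limit (Gold, 1967) from random examples: after finitely many steps, the weights never change again and are correct on every word.

All our positive results assume correct labels, clipped gradients and a loss whose slope vanishes beyond a margin $J$. They also assume forward and backward passes that preserve certain signs (Definition 5). Our contributions are:

- We prove that, with small non-summable learning rates and data of full support, a nontrivial language is identified almost surely from every initialization if and only if the network can express it with margin $J$ (Theorem 10). No overparameterization is needed.
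- We deduce that SRNs with finite precision states identify exactly the regular languages, the two trivial ones set aside (Theorem 14). For floating-point weights, we also allow a constant learning rate of order $J/h$ times the unit roundoff, where $h$ is the width (Theorem 15).
- With exact passes and data containing one-letter extensions, we bound the cumulative error independently of the length of the words (Corollary 12). This yields an exponential separation from the same algorithm with real weights (Theorem 16).
- We show that, for small learning rates, the time must be exponential in the number of states (Proposition 17).

To our knowledge, this is the first proof that backpropagation on an ordinary SRN identifies arbitrary regular languages from an arbitrary initialization and from random words whose law does not depend on the target. It is a result about the limit of training, and we make no claim of efficiency.

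Section 2 fixes the model. Section 3 shows that the gradient can reach every weight of the encoder. Section 4 states the main theorems, and Section 5 applies them to automata. Section 6 contains the lower bounds, and Section 7 discusses limitations and related works. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Elements of arithmetic

**Definition 1 (Format)** *A format is a finite set $\mathbb G\subset\mathbb R$ with $0\in\mathbb G=-\mathbb G$ and $R:=\max\mathbb G\ge1$. We write $\rho$ for its least positive element, and $\Delta$ and $\Gamma$ for the smallest and largest distances between consecutive elements.*

Floating-point and fixed-point number systems are formats. For $x,x'\in\mathbb G$, let $d(x,x')$ be the number of steps between consecutive elements needed to go from $x$ to $x'$. For vectors and matrices, $d$ is summed over the coordinates.

**Definition 2 (Stochastic rounding)** *If $x$ lies between consecutive elements $x_-<x_+$ of $\mathbb G$, then $\mathrm{SR}(x)$ equals $x_+$ with probability $(x-x_-)/(x_+-x_-)$, and $x_-$ otherwise. Outside $[-R,R]$, it is the nearest endpoint. All roundings are independent.*

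Let $x\in\mathbb G$ and $|s|\le\Delta/2$. Then $\mathrm{SR}(x+s)$ is either $x$ or its neighbor on the side of $s$, and

$$\frac{|s|}{\Gamma}\le\Pr[\mathrm{SR}(x+s)\ne x]\le\frac{|s|}{\Delta}\le\frac12. \tag{1}$$

The first inequality requires that this neighbor exists.

### 2.2 Elements of Language Theory

Let $\Sigma$ be a finite alphabet, and let $\mathbf e_a$ be the one-hot encoding of the letter $a$. A DFA is written $(\Sigma,Q,q_1,\delta,F)$. A language $L$ is *nontrivial* if it is neither empty nor $\Sigma^*$. The label $y(\omega)$ of a word is $+1$ if $\omega\in L$ and $-1$ otherwise. A distribution $\mathcal D$ has *full support* if every word has positive probability.

### 2.3 Elements of Deep Learning

We write $\sigma$ for the logistic function and $\oplus$ for the concatenation of vectors.

**Definition 3 (SRN)** *Fix a width $h$ and an initial state $\mathbf h_0\in(0,1)^h$. An SRN has parameters $\theta=(\mathbf M,\mathbf v)$, where $\mathbf M=[\mathbf U\ \mathbf W\ \mathbf b]\in\mathbb G^{h\times(|\Sigma|+h+1)}$ is the encoder and $\mathbf v\in\mathbb G^{h+1}$ is the decoder. The empty word has state $\mathbf h_0$, and*

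$$\mathbf h(\omega a)=\sigma\big(\mathbf M(\mathbf e_a\oplus\mathbf h(\omega)\oplus1)\big),\qquad f_\theta(\omega)=\langle\mathbf v,\mathbf h(\omega)\oplus1\rangle .$$

*The number of parameters is denoted by $P$.*

The loss is a function of the margin $m=y(\omega)f_\theta(\omega)$, with slope $-\psi(m)$. We assume that, for some $J,\psi_0>0$,

$$\psi(m)=0\ \text{ for } m\ge J,\qquad \psi_0\le\psi(m)\le1\ \text{ for } m<J .$$

The hinge loss has $J=\psi_0=1$. The cross-entropy has this form in finite precision, because $\psi(m)=\sigma(-m)$ underflows at a threshold $J$. Mitarchuk et al. (2024) use $J\approx88.7$ for 32-bit floats. **We assume throughout that $2\rho<J$.**

A word is *active* at $\theta$ if its margin is less than $J$. We write $A(\theta)$ for the $\mathcal D$-probability of the active words, which bounds the probability of error. We say that $\theta$ *recognizes $L$ with margin $J$* if no word is active.

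**Definition 4 (SR-SGD)** *Let $\mathbf g(\theta,\omega)$ be the vector $y(\omega)\psi(m)\nabla_\theta f_\theta(\omega)$ with each coordinate clipped to $[-1,1]$. Given $\theta_0\in\mathbb G^P$, deterministic learning rates $\alpha_t>0$ and independent words $\omega_t\sim\mathcal D$, SR-SGD is the sequence*

$$\theta_{t+1}=\mathrm{SR}\big(\theta_t+\alpha_t\,\mathbf g(\theta_t,\omega_t)\big).$$

*A run identifies $L$ if $\theta_t$ is eventually constant and its limit recognizes $L$ with margin $J$.*

The passes are *exact* if $f$ and $\mathbf g$ are evaluated in real arithmetic, so that only the weights are rounded. We also allow rounded passes, in which case $f$ and $\mathbf g$ denote the computed values.

**Definition 5 (Faithful passes)** *A deterministic evaluation of $f$ and of $\mathbf g\in[-1,1]^P$ is faithful if, for some $\gamma_0>0$:*

- *(H1) $f_\theta(\omega)$ is nondecreasing in each coordinate of $\mathbf v$, and $|f_\theta(\omega)|\le2\|\mathbf v\|_1$.*
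- *(H2) $\mathbf g=0$ on inactive words. On active words, every decoder coordinate of $y(\omega)\mathbf g$ is at least $\gamma_0$.*
- *(H3) On an active one-letter word $a$, the coordinate of $\mathbf g$ for the entry $m_{ij}$ has the sign of $y(a)v_ix_j$, where $\mathbf x=\mathbf e_a\oplus\mathbf h_0\oplus1$.*

With exact passes, all pre-activations lie in $[-(h+2)R,(h+2)R]$. Every hidden coordinate is therefore at least

$$\mu:=\min\Big\{\sigma\big(-(h+2)R\big),\ \min_j\mathbf h_0[j]\Big\},$$

and the passes are faithful with $\gamma_0=\psi_0\mu$.

Floating-point Back Propagation Through Time (BPTT) is also faithful, provided that hidden activations are clamped to some $[\mu_0,1-\mu_0]$, overflow saturates, and the working format has enough digits and exponent range. Indeed, rounded sums and rounded multiplication by a positive number are monotone, which gives (H1). The quantities in (H2) and (H3) are products of a few factors, and they keep their sign unless they underflow.

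## 3 Visibility of the Encoder's Parameters

A *probe* is a decoder with one coordinate $i\le h$ equal to $\pm\rho$ and all others equal to zero. At a probe, every word is active, by (H1). Changing the sign of a probe reverses the gradient of the output with respect to the encoder. So an entry that has any effect on the hidden state can be moved in either direction.

**Definition 6 (Informative distribution)** *Let $p>0$ and $0<\gamma\le\gamma_0$. A distribution $\mathcal D$ is $(p,\gamma)$-informative if each label has probability at least $p$ and, for every encoder $\mathbf M$, every entry $k$ of $\mathbf M$ and every sign $s$, there is a probe $\mathbf v$ with*

$$\mathcal D\{\omega:\ s\,g_k((\mathbf M,\mathbf v),\omega)\ge\gamma\}\ge p .$$

**Lemma 7** *With faithful passes, a distribution that gives positive probability to both labels and to every one-letter word is $(p,\gamma)$-informative for some $p,\gamma>0$.*

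With exact passes, short words are not needed.

**Definition 8 (Extendable distribution)** *A distribution $\mathcal D$ is $\kappa$-extendable, for $\kappa>0$, if each label has probability at least $\kappa$ and there is a distribution $\nu$ such that $\mathcal D(\omega)\ge\kappa\nu(\omega)$ and $\mathcal D(\omega a)\ge\kappa\nu(\omega)$ for all $\omega$ and $a$.*

Our running example is the distribution $\mathcal D_T$ on $\{a,b\}^*$, which draws the length $T$ or $T+1$ with equal probability and then draws the letters uniformly. For the *parity* language, the words with an odd number of $a$'s, it is $1/4$-extendable for every $T\ge1$.

**Lemma 9** *With exact passes, a $\kappa$-extendable distribution is $(p,\gamma)$-informative with*

$$p=\frac{\kappa}{4h},\qquad\gamma=\frac{\psi_0\,\rho\,\mu^2}{4hR}.$$

The idea is that the derivative of the state with respect to a weight cannot be small at two consecutive times. Weights are shared across time, so each letter adds a fresh term to this derivative. Only a non-negligible past contribution can cancel that term. Both lemmas are proved in Appendix A.

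## 4 Stochastic Rounding and Learnability

### 4.1 A Condition for BPTT Success

**Theorem 10** *Let the passes be faithful, let $L$ be nontrivial and let $\mathcal D$ have full support. Suppose that $\sum_t\alpha_t=\infty$ and that $\alpha_t\le\Delta/2$ for all large $t$. Then, for every $\theta_0\in\mathbb G^P$:*

1. *If some $\theta^*\in\mathbb G^P$ recognizes $L$ with margin $J$, SR-SGD identifies $L$ almost surely.*
2. *Otherwise, the weights almost surely change infinitely often.*

In every format, the conditions on the learning rate hold for any non-summable schedule that tends to zero. The first claim follows from a quantitative statement.

**Theorem 11** *Let the passes be faithful, let $\mathcal D$ be $(p,\gamma)$-informative, and let $\alpha_t\le\Delta/2$ for all $t$. If $A(\theta^*)=0$ for some $\theta^*\in\mathbb G^P$, then for every $\theta_0$,*

$$\mathbb E\sum_{t\ge0}\alpha_tA(\theta_t)\le\frac\Delta P\,\lambda^{3P|\mathbb G|},\qquad\text{where }\lambda=1+\frac{P\,2^P\,\Gamma}{p\,\gamma\,\Delta}.$$

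Both theorems are proved in Appendix B; here is a sketch. Stochastic rounding can move one coordinate while leaving the others in place. However, it only moves a coordinate in the direction requested by a correctly labelled active word, and such words may be very rare. We show that these restricted moves always suffice:

1. Since hidden states are positive, the active words can always bring the decoder to a probe.
2. At a probe, all words are active, and a chosen entry of the encoder can be moved in a chosen direction.
3. Once the encoder is right, any active word moves the decoder towards $\mathbf v^*$.

At every state, the probability of progress is at least a fixed fraction of the probability of any change. An exponential potential turns this into the bound.

### 4.2 How does the length of the words affect the bound?

Lemma 9 and Theorem 11 give the following at once.

**Corollary 12** *Let the passes be exact, let $\mathcal D$ be $\kappa$-extendable, let $\alpha_t\le\Delta/2$, and suppose that $A(\theta^*)=0$ for some $\theta^*\in\mathbb G^P$. Then $\mathbb E\sum_t\alpha_tA(\theta_t)\le C$, where $C$ depends only on $h,|\Sigma|,\mathbb G,\mathbf h_0,\psi_0$ and $\kappa$.*

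The length of the words does not appear. With a constant learning rate $\alpha$, the expected number of mistakes in the whole run is at most $C/\alpha$. In general, Markov's inequality gives

$$\Pr\Big[\min_{s<t}A(\theta_s)>\varepsilon\Big]\le\frac{C}{\varepsilon\sum_{s<t}\alpha_s}. \tag{2}$$

## 5 A learnable class

### 5.1 Regular languages

Call the passes *$K$-accurate* if, for weights bounded by $K$ and states with $\|\mathbf h\|_1\le2$, they compute the pre-activations and the output within $K/4$, and $\sigma$ within $1/(8h)$. Exact passes are $K$-accurate. So are floating-point passes with enough digits and $\mu_0\le1/(16h)$.

The next lemma is a variant of Minsky's construction and of DFA2SRN that tolerates incomplete saturation. It is proved in Appendix C.

**Lemma 13** *Let $L$ be accepted by a DFA with $|Q||\Sigma|\le h$. Suppose that $\|\mathbf h_0-(1,0,\dots,0)\|_1\le1/4$, that $\mathbb G$ contains some $K\ge\max\{4J,\,2\ln(8h)\}$, and that the passes are $K$-accurate. Then there are an encoder $\mathbf M^*$ and decoder weights $v_1^*,\dots,v_h^*$, all with values $\pm K$, that recognize $L$ with margin $J$ for every output bias in $\mathbb G\cap[-J,J]$.*

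**Theorem 14** *Under the hypotheses of Theorem 10 and Lemma 13, SR-SGD identifies $L$ almost surely from every initialization. Conversely, if hidden states are stored in finite precision, every language identified with positive probability is regular.*

**Proof** The first claim combines the two results. For the second, the limit network is a finite automaton accepting $L$. ∎

For the hinge loss, one may take the five-element format $\{0,\pm\frac14,\pm K\}$ with $K=2\ln(8h)$, and the constant learning rate $1/8$. If $\kappa$ is fixed and $\min_j\mathbf h_0[j]\ge1/(16h)$, Corollary 12 then gives $C=\exp(O(h^4))$.

### 5.2 Floating-point weights with a constant learning rate

For floats, $\Delta$ is the spacing near zero, which is far below any usual learning rate. The next theorem replaces it by the spacing at a moderate magnitude. For a positive $\tau\in\mathbb G$, let

$$\Delta_\tau:=\min\{|x-x'|:\ x,x'\in\mathbb G,\ x\ne x',\ |x|\ge\tau\}.$$

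**Theorem 15** *Assume the hypotheses of Lemma 13, with faithful passes, $L$ nontrivial and $\mathcal D$ of full support. Let $2(h+1)\tau<J$, and let the learning rate be a constant $\alpha\le\Delta_\tau/2$. Then SR-SGD identifies $L$ almost surely from every initialization.*

In this regime, weights near zero may be forced to move at every step. The proof, in Appendix C, confines them to $[-\tau,\tau]$, where they do no harm.

**Example.** Mitarchuk et al. (2024) illustrate their theorem with parity, four neurons and the cross-entropy. Store the weights in bfloat16, and take $\tau=8$ and $K=512$. Then $2(h+1)\tau=80<J$ and $\Delta_\tau=1/32$. With passes and $\mathbf h_0$ as in Theorem 15, every constant learning rate up to $1/64$ identifies parity almost surely.

## 6 Other arithmetics and lower bounds

### 6.1 Rounding to nearest

With rounding to nearest, no weight moves once $\alpha_t<\Delta/2$. A schedule tending to zero therefore uses only its first $t_0$ examples, for some $t_0$ fixed in advance. Suppose two distinct languages differ on a set of probability less than $1/(3t_0)$. Their runs can be coupled to coincide with probability greater than $2/3$, so they cannot both be identified with probability at least $2/3$. This holds at every width.

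### 6.2 Real weights

One might expect stochastic rounding at best to imitate real arithmetic. On long words it can do exponentially better.

**Theorem 16** *Consider parity under $\mathcal D_T$, with the hinge loss, exact passes and the unrounded iteration $\theta_{t+1}=\theta_t+\alpha_t\mathbf g(\theta_t,\omega_t)$. Suppose that initially $\|\mathbf W\|_{\mathrm{op}}\le2$ and $\|\mathbf v\|_1\le1/2$, and that $\sum_t\alpha_t^2\le1/(640P(h+1))$. Set*

$$\beta=5\sqrt h\,(T+1)(3/4)^{T-1}.$$

*With probability at least $0.9$, for all $t\le1/\beta$, we have $A(\theta_t)=1$ and the expected hinge loss of $\theta_t$ is at least $1-\beta$.*

To compare the two arithmetics, fix $h\ge4$, the five-element format above and $\mathbf h_0$ as in Lemma 13. Start from $\theta_0=0$, with $\alpha_t=\alpha_0(t+1)^{-2/3}$ and $\alpha_0$ small enough in terms of $h$. The hinge loss is at most $(1+(h+1)R)A(\theta)$. By (2), with probability at least $0.9$, SR-SGD visits a network of loss at most $\varepsilon$ within a number of steps **independent of $T$**. With the same data, initialization and schedule, the unrounded algorithm needs $e^{\Omega(T)}$ steps.

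The difference comes from the size of the noise. Sampling contributes a variance of order $\alpha_t^2$ per step, which is summable. Rounding contributes a variance of order $\alpha_t$, which is not.

### 6.3 The number of states

For $S\subseteq\{1,\dots,n\}$, let $L_S$ consist of the words of length at least $n$ with an odd number of $a$'s at the positions in $S$. It has a DFA with at most $2n+2$ states.

**Proposition 17** *Take any width, format and passes, an initialization independent of $S$, and learning rates $\alpha_t\le\Delta/P$. After $t$ steps of SR-SGD on $L_S$ under $\mathcal D_n$, the expected classification error, averaged over $S$, is at least $\frac12-(2t+1)2^{-n/2}$.*

Both lower bounds are proved in Appendix D.

## 7 Discussion

Under our hypotheses, the rounding mode decides what can be learned. With rounding to nearest, small steps leave every network stationary. With stochastic rounding, the same steps learn every nontrivial language that the network can express with margin. The run behaves as a random search constrained by the signs of the gradient, and our results do not explain fast convergence when it occurs in practice.

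The independence of the examples can be relaxed. Suppose that $\theta^*$ recognizes $L$ with margin $J$. Let each word be drawn from $\mathcal D$ with probability $\pi>0$, and otherwise be chosen, with its correct label, by an adversary who sees the past. The proof of Theorem 11 applies with $\pi p$ in place of $p$, and with the conditional probability of an active word in place of $A(\theta_t)$.

Some protection against complete saturation is necessary. If every hidden activation is exactly 0 or 1, the computed derivative $\sigma(1-\sigma)$ is zero and no rounding mode moves the encoder. Our proof also uses the positivity of the sigmoid and the correctness of the labels. We leave open the cases of tanh networks, gated networks and noisy labels, as well as constant learning rates beyond those of Theorem 15.

**Related works**

Li et al. (2017) introduced the Markov chain view of SGD with stochastic rounding that we use. They observed that reducing the learning rate essentially only slows the chain down. Assuming that every gradient coordinate takes both signs at every state, they show that its stationary law does not concentrate on minimizers. That assumption excludes absorbing solutions, and our work is to determine which moves true labels provide. Their convergence bounds are for convex objectives, up to an error floor. Ashbrock & Powell (2021) study a closely related lattice algorithm, and Wang & Mahoney (2026) derive scaling laws for stochastic rounding.

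The closest idea we know is directed drift (Venkatesh, 1993). It trains a single perceptron with binary weights by random coordinate moves upon mistakes, and the last stage of our argument is of this kind. Wojtowytsch (2023) obtains global convergence of SGD from assumptions on a noise that vanishes at the minimizers. Schmidhuber & Hochreiter (1996) found experimentally that guessing weights solves some tasks with long time lags, and Corollary 12 shows that rounding gives BPTT a comparable ability.

For recurrent networks, Allen-Zhu & Li (2019) prove learning guarantees at large width and bounded length. Van Rossem & Saxe (2025) give an effective theory of how states merge during training on parity. Papazov et al. (2026) certify, after training, that controllers extracted from their networks are exact. Abbe & Sandon (2020) prove a universality theorem for SGD with specially designed architectures and initializations.

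## A Proofs of Lemmas 7 and 9

**Proof of Lemma 7** Fix $\mathbf M$, an entry $m_{ij}$ and a sign $s$. Since $\mathbf h_0$ is positive, there is a letter $a$ such that $\mathbf x=\mathbf e_a\oplus\mathbf h_0\oplus1$ has $x_j>0$. Take the probe with $v_i=s\,y(a)\rho$. The word $a$ is active, and by (H3) the coordinate of $\mathbf g$ for $m_{ij}$ is nonzero with sign $s$.

There are finitely many choices of $(\mathbf M,i,j,s)$. Let $\gamma$ be the minimum of $\gamma_0$ and the magnitudes of these coordinates. Let $p$ be the least probability of a label or of a one-letter word. ∎

**Proof of Lemma 9** Fix $\mathbf M$, an entry $k=(i,j)$ and a sign $s$. Set

$$\xi(\omega)=\frac{\partial\mathbf h(\omega)}{\partial m_{ij}}\in\mathbb R^h,\qquad\gamma_1=\frac{\mu^2}{4hR}.$$

If column $j$ belongs to a letter, let $a$ be that letter; otherwise let $a$ be any letter. For every $\omega$, the vector $\mathbf x=\mathbf e_a\oplus\mathbf h(\omega)\oplus1$ then has $x_j\ge\mu$. Writing $z=\mathbf h(\omega a)[i]\in[\mu,1-\mu]$, the chain rule gives

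$$\xi(\omega a)[i]=z(1-z)\big((\mathbf W\xi(\omega))[i]+x_j\big).$$

If $\|\xi(\omega)\|_\infty<\gamma_1$, then $|(\mathbf W\xi(\omega))[i]|\le hR\gamma_1\le\mu/2$. Since $z(1-z)\ge\mu/2$, we get $\xi(\omega a)[i]\ge\mu^2/4\ge\gamma_1$.

Thus, for every $\omega$, the set $E=\{\omega':\|\xi(\omega')\|_\infty\ge\gamma_1\}$ contains $\omega$ or $\omega a$. One of these two alternatives has $\nu$-probability at least $1/2$, so $\mathcal D(E)\ge\kappa/2$. By the pigeonhole principle, there are $l\le h$ and a sign $s'$ with

$$\mathcal D\{\omega:\ s'y(\omega)\,\xi(\omega)[l]\ge\gamma_1\}\ge\frac\kappa{4h}.$$

Take the probe with $v_l=ss'\rho$. These words are all active, and they satisfy $s\,g_k\ge\min\{1,\psi_0\rho\gamma_1\}=\gamma$. Finally, $\gamma\le\psi_0\mu=\gamma_0$, and each label has probability at least $\kappa\ge p$. ∎

## B Proofs of Theorems 10 and 11

### B.1 A rank function

Assume the hypotheses of Theorem 11 and write $\theta^*=(\mathbf M^*,\mathbf v^*)$. For each $\mathbf M\ne\mathbf M^*$, choose an entry $k$ where the two encoders differ. Let $\mathbf v^\dagger(\mathbf M)$ be a probe given by Definition 6 for this entry and for the sign of $m^*_k-m_k$. Set $\mathbf v^\dagger(\mathbf M^*)=\mathbf v^*$.

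With $G=(h+1)|\mathbb G|$, define

$$r(\mathbf M,\mathbf v)=d\big(\mathbf v,\mathbf v^\dagger(\mathbf M)\big)+3\,d(\mathbf M,\mathbf M^*)+G\cdot\mathbf 1[\mathbf M\ne\mathbf M^*].$$

Any two decoders are at distance less than $G$. Hence $r$ is an integer between $0$ and $N:=3P|\mathbb G|$, and it vanishes only at $\theta^*$.

Call a word *useful* at $\theta$ if, for some coordinate $k$, we have $|g_k|\ge\gamma$, the parameter $\theta_k$ has a neighbor on the side of $g_k$, and moving $\theta_k$ alone to this neighbor decreases $r$.

**Lemma 18** *At every $\theta$, the useful words have probability at least $pA(\theta)$.*

**Proof** Let $\theta=(\mathbf M,\mathbf v)$ with $A(\theta)>0$, and write $\mathbf v^\dagger=\mathbf v^\dagger(\mathbf M)$. By (H2), an active word with label $y$ is useful as soon as $y(v_j^\dagger-v_j)>0$ for some $j$. There are three cases.

*Case 1: $\mathbf v^\dagger-\mathbf v$ has both a positive and a negative coordinate.* Every active word is useful.

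*Case 2: $\mathbf v\ne\mathbf v^\dagger$, and $y(\mathbf v^\dagger-\mathbf v)\ge0$ coordinatewise for some sign $y$.* Every active word with label $y$ is useful. By (H1), for all $\omega$,

$$y f_{(\mathbf M,\mathbf v)}(\omega)\le y f_{(\mathbf M,\mathbf v^\dagger)}(\omega). \tag{3}$$

If $\mathbf M\ne\mathbf M^*$, the right side is at most $2\rho<J$. All words with label $y$ are then active, and they have probability at least $p$.

If $\mathbf M=\mathbf M^*$, then (3) shows that each word with label $-y$ has at least the margin it has at $\theta^*$. Such words are almost surely inactive, so the active words with label $y$ have probability $A(\theta)$.

*Case 3: $\mathbf v=\mathbf v^\dagger$.* Here $\mathbf M\ne\mathbf M^*$, since $A(\theta)>0$. By the choice of the probe, words of total probability at least $p$ push the chosen entry towards $m_k^*$ with $|g_k|\ge\gamma$. Let $\mathbf M'$ be the encoder after this move.

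If $\mathbf M'\ne\mathbf M^*$, the second term of $r$ decreases by 3. The first increases by at most 2, because any two probes are at distance at most 2. If $\mathbf M'=\mathbf M^*$, the new rank is $d(\mathbf v,\mathbf v^*)<G<r(\theta)$. In both cases these words are useful. ∎

### B.2 Proof of Theorem 11

Set $c_1=p\gamma2^{-P}/\Gamma$ and $c_2=P/\Delta$, so that $\lambda=1+c_2/c_1$. All probabilities in the next three displays are conditional on the past at time $t$.

Suppose $\omega_t$ is useful. By (1), the relevant coordinate moves with probability at least $\alpha_t\gamma/\Gamma$. Independently, each other coordinate stays in place with probability at least $1/2$. Lemma 18 gives

$$\Pr[r(\theta_{t+1})<r(\theta_t)]\ge c_1\alpha_tA(\theta_t).$$

Only active words cause changes, so (1) and a union bound give

$$\Pr[\theta_{t+1}\ne\theta_t]\le c_2\alpha_tA(\theta_t). \tag{4}$$

Define $V(\theta)=\sum_{j=1}^{r(\theta)}\lambda^{N-j}$, and write $r=r(\theta_t)$. A decrease of the rank lowers $V$ by at least $\lambda^{N-r}$. Any change raises $V$ by at most $\sum_{j=r+1}^N\lambda^{N-j}=(\lambda^{N-r}-1)/(\lambda-1)$. Therefore

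$$\mathbb E[V(\theta_{t+1})-V(\theta_t)]\le\alpha_tA(\theta_t)\Big(-c_1\lambda^{N-r}+c_2\frac{\lambda^{N-r}-1}{\lambda-1}\Big)=-c_1\alpha_tA(\theta_t).$$

Take expectations and sum over $t$. Since $0\le V\le\lambda^N/(\lambda-1)=c_1\lambda^N/c_2$, we obtain $\mathbb E\sum_t\alpha_tA(\theta_t)\le\lambda^N/c_2$. ∎

### B.3 Proof of Theorem 10

The initialization is arbitrary, so we may discard finitely many steps and assume that $\alpha_t\le\Delta/2$ for all $t$.

*Claim 1.* By Lemma 7, Theorem 11 applies. With (4), it shows that the expected number of changes is finite. Hence $\theta_t$ is almost surely eventually equal to some $\theta_\infty$. Moreover, $\sum_t\alpha_tA(\theta_t)$ is almost surely finite while $\sum_t\alpha_t=\infty$, so $A(\theta_\infty)=0$. Since $\mathcal D$ has full support, no word is active at $\theta_\infty$.

*Claim 2.* Every $\theta$ has an active word; let $y$ be its label. If some $v_j\ne yR$, this word can move $v_j$. Otherwise all decoder coordinates equal $yR$, and (H1) gives $yf_\theta\ge0$ on all words. Every word with label $-y$ is then active and can move the decoder.

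There are finitely many $\theta$. By (1), (H2) and full support, there is therefore $c>0$ such that step $t$ changes the weights with conditional probability at least $c\alpha_t$. For each $t_0$, the probability of no change after $t_0$ is at most $\prod_{t\ge t_0}(1-c\alpha_t)=0$. ∎

## C Automata and floating-point weights

### C.1 Proof of Lemma 13

Index $|Q||\Sigma|$ of the neurons by the pairs $(q,a)$, with the first neuron of the form $(q_1,a)$. The neuron $(q',a)$ has:

- bias $-K$;
- input weight $K$ from the letter $a$, and $-K$ from the other letters;
- recurrent weight $K$ from each neuron $(q,b)$ with $\delta(q,a)=q'$, and $-K$ from all other neurons;
- decoder weight $K$ if $q'\in F$, and $-K$ otherwise.

All weights of the remaining neurons are $-K$.

We claim that $\mathbf h(\omega)$ is within $\ell_1$-distance $1/4$ of the indicator vector of a neuron $(q,b)$, where $q$ is the state of the DFA after $\omega$. This holds for the empty word.

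Suppose it holds for $\omega$, and let the next letter be $a$. From the exact indicator vector, the neuron $(\delta(q,a),a)$ would have pre-activation $K$, and every other neuron would have pre-activation at most $-K$. The error in the state changes each pre-activation by at most $K/4$, and so does rounding. Each new coordinate is therefore within

$$\sigma(-K/2)+\frac1{8h}\le e^{-K/2}+\frac1{8h}\le\frac1{4h}$$

of its intended value, which proves the claim.

The margin of every word is then at least $K-K/4-K/4-J\ge J$. ∎

### C.2 Proof of Theorem 15

The sequence $\theta_t$ is a homogeneous Markov chain on a finite set. Call $\theta$ a *solution* if no word is active. Solutions are absorbing, so it suffices to construct a path of positive probability from any state to a solution. We stop the construction if we meet a solution early.

Along the path we may choose any word and, for each coordinate with value $x$, either rounding of $x+\alpha g_k$. We *hold* the coordinate when we round towards $x$, and *push* it when we round away from $x$. The two choices coincide if there is only one possible rounding.

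Call $x\in\mathbb G$ *coarse* if $|x|\ge\tau$. Since $|\alpha g_k|\le\Delta_\tau/2$, the following hold:

- A coarse coordinate does not move when held.
- No move jumps over a coarse value. In particular, a held coordinate in $[-\tau,\tau]$ stays in this interval.
- If $g_k\ne0$ and $x$ has a neighbor on the side of $g_k$, a push moves it strictly in that direction.

At each step we push one coordinate and hold all the others.

*Phase 1: bring the decoder into $[-\tau,\tau]^{h+1}$.* If decoder coordinates lie outside the interval on both sides, any active word lets us push one of them inwards. If all those outside have sign $-y$, then $yv_j\le\tau$ for every $j$. By (H1), $yf_\theta\le2(h+1)\tau<J$ on all words. Any word with label $y$ is thus active and lets us push an outside coordinate inwards. This phase ends after finitely many steps.

As long as the decoder remains in $[-\tau,\tau]^{h+1}$, all words are active. Using words with the appropriate label, we can then push any $v_i$ to either endpoint of the interval.

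*Phase 2: set the encoder to the matrix $\mathbf M^*$ of Lemma 13.* Take an entry $m_{ij}\ne m_{ij}^*$, and let $s$ be the sign of $m_{ij}^*-m_{ij}$. Choose a letter $a$ with $x_j>0$ in (H3), and push $v_i$ to $s\,y(a)\tau$. Meanwhile $m_{ij}$ either stays fixed or remains in $[-\tau,\tau]$. Since $|m_{ij}^*|=K>\tau$, the sign $s$ is unchanged.

Now present $a$ repeatedly and push $m_{ij}$. The coordinate $v_i$ is coarse and stays fixed, so by (H3) each push has direction $s$. The entry reaches the coarse value $m^*_{ij}$, where it is held from then on. We treat every entry in this way.

*Phase 3: set the decoder.* Push each $v_i$, for $i\le h$, to $\operatorname{sign}(v_i^*)\tau$. From now on these coordinates only move towards $v_i^*$, so they remain coarse. The output bias is held in $[-\tau,\tau]\subset[-J,J]$.

If a word with label $y$ is active, then $y(v_i^*-v_i)>0$ for some $i\le h$. Otherwise, (H1) and Lemma 13 would give it margin at least $J$. We push this $v_i$, which strictly decreases $\sum_{i\le h}d(v_i,v_i^*)$. After finitely many such steps, no word is active. ∎

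## D Lower bounds

### D.1 Proof of Theorem 16

The first part is a standard contraction estimate (see Miller & Hardt, 2019). Unmarked norms are Euclidean or operator norms.

Let $\mathcal B$ be the closed ball of radius $\varrho=1/(4\sqrt{h+1})$ around $\theta_0$. In $\mathcal B$ we have $\|\mathbf W\|\le3$ and $\|\mathbf v\|_1\le3/4$, so all words are active.

Fix $\theta\in\mathcal B$ and two words that differ only in their first letter. Let $\mathbf h_n,\mathbf h'_n$ be their states after $n\ge1$ letters. Since $\sigma'\le1/4$,

$$\|\mathbf h_n-\mathbf h_n'\|\le E_n:=\sqrt h\,(3/4)^{n-1}.$$

Let $\xi_n=\partial\mathbf h_n/\partial m_{ij}$, with $\xi_0=0$. Then

$$\xi_n=\Lambda_n(\mathbf W\xi_{n-1}+x_{n,j}\mathbf e_i),$$

where $\Lambda_n$ is diagonal with entries $\mathbf h_n[l](1-\mathbf h_n[l])$, and $x_{n,j}\in[0,1]$ is the $j$-th input of the encoder at time $n$. By induction, $\|\xi_n\|\le1$.

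We have $\|\Lambda_n-\Lambda_n'\|\le E_n$ and, for $n\ge2$, $|x_{n,j}-x'_{n,j}|\le E_{n-1}$. Hence, for $n\ge2$,

$$\|\xi_n-\xi_n'\|\le4E_n+\tfrac34\|\xi_{n-1}-\xi'_{n-1}\|+\tfrac14E_{n-1}\le\tfrac34\|\xi_{n-1}-\xi'_{n-1}\|+5E_n .$$

Since $\|\xi_1-\xi_1'\|\le2\le5E_1$, this gives $\|\xi_n-\xi'_n\|\le5nE_n$, which is at most $\beta$ for $n\in\{T,T+1\}$.

For these lengths, the two outputs differ by at most $\beta$, and so do corresponding coordinates of the two gradients $\nabla f_\theta$. The two words have equal probabilities and opposite labels. Clipping is odd and 1-Lipschitz. Pairing the words in this way gives, throughout $\mathcal B$,

$$\|\mathbb E_\omega\,\mathbf g(\theta,\omega)\|\le\beta\sqrt P,\qquad|\mathbb E_\omega\,y(\omega)f_\theta(\omega)|\le\beta .$$

The second inequality shows that the hinge loss is at least $1-\beta$ in $\mathcal B$.

Stop the iteration when it first leaves $\mathcal B$. Write $\theta_t-\theta_0$ as the sum of the conditional means of the increments and of a martingale $Z_t$. Doob's inequality gives

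$$\Pr\Big[\sup_t\|Z_t\|\ge\varrho/2\Big]\le\frac{4P\sum_t\alpha_t^2}{\varrho^2}\le0.1 .$$

Each $\alpha_t$ is at most $(640P(h+1))^{-1/2}$. For $t\le1/\beta$, the sum of the conditional means therefore has norm at most $(640(h+1))^{-1/2}<\varrho/2$. So, with probability at least $0.9$, the iterates remain in $\mathcal B$ for all $t\le1/\beta$. ∎

### D.2 Proof of Proposition 17

We adapt the statistical query argument for parities (Kearns, 1998; Abbe & Sandon, 2020). The $2^n$ label functions $y_S$ are orthonormal under $\mathcal D_n$.

Fix a step and a state $\theta$. Let $k_\pm(\theta'\mid\omega)$ be the probability of moving to $\theta'$ on the word $\omega$ with label $\pm1$. By (1), each coordinate moves by at most one step, and it moves with probability at most $1/P$. Thus $k_\pm(\theta'\mid\omega)\le w(\theta')$, where $w(\theta')=P^{-j}$ if $\theta'$ differs from $\theta$ by one step in each of $j$ coordinates and agrees elsewhere, and $w(\theta')=0$ otherwise. Moreover,

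$$\sum_{\theta'}w(\theta')\le(1+2/P)^P\le e^2 .$$

Let $\mathcal K_S$ be the transition law for $L_S$, and let $\mathcal K_0$ be the law for independent fair labels. Then

$$\mathcal K_S(\theta')-\mathcal K_0(\theta')=\tfrac12\,\mathbb E_\omega\big[y_S(\omega)\big(k_+(\theta'\mid\omega)-k_-(\theta'\mid\omega)\big)\big].$$

By the inequalities of Bessel and Cauchy–Schwarz, its absolute value has average at most $2^{-n/2}w(\theta')/2$ over $S$. The average total variation distance between $\mathcal K_S$ and $\mathcal K_0$ is therefore at most $e^22^{-n/2}/4<2\cdot2^{-n/2}$.

Now telescope over time, using fair labels before the step being replaced and true labels after it. The law of the state at the replaced step does not depend on $S$. Hence the laws of $\theta_t$ under true and fair labels are at average total variation distance at most $2t\,2^{-n/2}$.

Under fair labels, $\theta_t$ is independent of $S$. By Bessel's inequality again, every fixed classifier has average error at least $\frac12-2^{-n/2}$ over $S$. Combining the two bounds proves the claim. ∎
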